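\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{mathptmx}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf A Direct Proof of Semiparametric Identifiability of the Complier Average Causal Effect with Nonignorable Missing Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a randomized trial, subjects may refuse their assigned treatments, and whether an outcome is recorded may depend on its value. For outcomes from an exponential family, Chen, Ding, Geng and Zhou showed that certain parameter contrasts are identifiable without a model for the response probability, and that so is the complier average causal effect when these contrasts determine the parameters. Their proof conditions on the outcome, derives three regression identities, and appeals to generalized linear models. In this paper, we prove the theorem by subtracting observed densities and taking one ratio. The proof uses no outside result, and it also covers trials without always-takers or never-takers. We state the rank condition that the original proof uses tacitly, and show that the theorem is false without it. The same calculation shows that no function of the outcome parameters beyond the contrasts is identifiable in general.

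\bigskip
\noindent {\bfseries Key Words:} Density ratio; Exponential family; Instrumental variable; Missing not at random; Noncompliance; Principal stratification.
\end{abstract}

\section{Introduction}

Random assignment makes the two arms of a trial comparable, but noncompliance and missing outcomes obscure the comparison. Noncompliance mixes the outcome distributions of different types of subjects, and nonresponse reweights these distributions by an unknown function. Both distortions must be undone to identify the complier average causal effect ($CACE$).

Each problem has a large literature. \citet{AIR1996} identified $CACE$ by treating the assignment as an instrument. \citet{IR1997} recovered the entire outcome distributions of compliers by subtracting observed densities. For nonresponse that depends only on the outcome, \citet{Tang2003} removed the response probability by conditioning on the outcome among complete cases. \citet{HYChen2011} and \citet{Guo2023} developed related identification arguments for biased sampling and for exponential family models with missing data. \citet{Miao2016} showed that identification can fail even when the outcome and response models are both parametric.

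With both problems present, \citet{FR1999} worked under latent ignorability. \citet{Chen2009} and \citet{Imai2009} treated discrete outcomes under outcome-dependent nonignorable (ODN) missingness, and \citet{CDGZ2014} treated continuous outcomes from an exponential family. More recently, \citet{Zuo2026} classified the missingness mechanisms for the treatment and the outcome that identify $CACE$ without auxiliary information.

Our subject is Theorem 1 of \citet{CDGZ2014}. The only earlier proof known to us is the original one, which passes through the conditional model built for their estimator. We show that this model is not needed. The recorded value, with ``missing'' as one possibility, is itself a fully observed outcome. The subtraction of \citet{IR1997} therefore applies to it, and gives every outcome density multiplied by the same response probability. That factor cancels in a ratio, as it does in \citet{Tang2003} and \citet{CDGZ2014}. Neither operation is new. The simplification comes from subtracting first, after which all compliance groups can be treated alike.

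Section \ref{sec:notation} sets up the model. Section \ref{sec:ident} states the theorem, compares the two proofs, and gives a converse. Section \ref{sec:discuss} is a brief discussion. The Appendices contain the proofs, with the whole proof of the main theorem at the start of Appendix A.

\section{Notation and Assumptions}\label{sec:notation}

We keep the notation and the numbering of assumptions of \citet{CDGZ2014}. A subject has a binary assignment $Z$, a binary treatment received $D$, an outcome $Y$, and a response indicator $R$, equal to $1$ when $Y$ is recorded and $0$ otherwise. Subjects with $R=1$ are called respondents. The observed data are $(Z,D,R,RY)$.

\begin{description}
\item[Assumption 1 (Stable unit treatment value):]
Each subject has well-defined potential values $D(z)$, $Y(z)$ and $R(z)$ for $z=0,1$, unaffected by the assignments of others, and $(D,Y,R)=(D(Z),Y(Z),R(Z))$.
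\end{description}

The compliance stratum $U$ equals $a$ (always-taker), $c$ (complier), $n$ (never-taker) or $d$ (defier) according as $(D(1),D(0))$ equals $(1,1)$, $(1,0)$, $(0,0)$ or $(0,1)$. Write $\omega_u=P(U=u)$. Taking the means to be finite, the target is
$$
CACE=E\{Y(1)-Y(0)\mid U=c\}.
$$

\begin{description}
\item[Assumption 2 (Randomization):]
$Z$ is independent of the vector of all potential values, and $\xi=P(Z=1)$ lies in $(0,1)$.
\item[Assumption 3 (Monotonicity):]
There are no defiers.
\item[Assumption 4:]
$E\{D(1)-D(0)\}\neq 0$. Given Assumption 3, this says $\omega_c>0$.
\item[Assumption 5 (Compound exclusion restrictions):]
Within each of the strata $a$ and $n$, the pairs $(Y(1),R(1))$ and $(Y(0),R(0))$ have the same distribution.
\item[Assumption 6 (ODN missing data):]
There is one function $\rho$ such that, for both values of $z$,
$$
P\{R(z)=1\mid Y(z),D(z),U\}=\rho\{Y(z)\}.
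$$
\end{description}

The function $\rho$ is unknown and has no prescribed form. Assumptions 1, 2 and 6 give $P(R=1\mid Y,Z,U)=\rho(Y)$.

\section{Semiparametric Identifiability}\label{sec:ident}

We first state the theorem, and then examine the one-to-one condition that appears in it.

\subsection{Identifiability of $CACE$}

Let $f_{zu}$ be the density of $Y$ given $Z=z$ and $U=u$. By Assumptions 2 and 5, it does not depend on $z$ when $u=a$ or $u=n$. This leaves four groups, $a$, $n$, $1c$ and $0c$, with densities $f_a$, $f_n$, $f_{1c}$ and $f_{0c}$. Let $G$ be the set of groups whose stratum has positive probability. It always contains $1c$ and $0c$.

\begin{description}
\item[Assumption 7:]
For known functions $c$, $h$, $p_k$ and $T_k$, and an unknown parameter $\theta=(\theta_s:s\in G)$,
$$
f_s(y)=c(\theta_s)h(y)\exp\left\{\sum_{k=1}^K p_k(\theta_s)T_k(y)\right\},\qquad s\in G.
$$
\end{description}

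We treat the normalizing constant as one more coefficient. With $T=(1,T_1,\ldots,T_K)^\top$ and $\beta_s=(\log c(\theta_s),p_1(\theta_s),\ldots,p_K(\theta_s))^\top$, Assumption 7 reads
\begin{equation}\label{eq:family}
f_s(y)=h(y)\exp\{\beta_s^\top T(y)\}.
\end{equation}
Up to the order of its entries, the vector studied by \citet{CDGZ2014} is
$$
\eta=(\beta_n-\beta_a,\ \beta_{1c}-\beta_a,\ \beta_{0c}-\beta_n).
$$
These three pairs connect all four groups, so knowing $\eta$ is the same as knowing every difference $\beta_s-\beta_t$. If $\omega_a=0$ or $\omega_n=0$, their vector involves the parameter of an empty stratum. In that case we let $\eta$ be the list of all $\beta_s-\beta_t$ with $s,t\in G$.

A quantity is identifiable if it has the same value in all models that satisfy Assumptions 1 to 7 and generate the true distribution of the observed data. For the coefficients of $T$ to be determined, its components must not be collinear among respondents:
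\begin{equation}\label{eq:rank}
P\{R=1,\ v^\top T(Y)\neq 0\}>0\quad\text{for every nonzero }v\in\mathbb{R}^{K+1}.
\end{equation}
\citet{CDGZ2014} do not list \eqref{eq:rank} among their assumptions, but their proof requires it: it is exactly the condition that a regression on $T(Y)$ among respondents have unique coefficients. Without it their statement is false, trivially for $\rho\equiv0$ and less trivially in the counterexample of Appendix A. The condition allows $\rho$ to vanish on part of the sample space. When $\rho>0$, it says only that the representation \eqref{eq:family} is minimal, that is, no nonzero $v$ has $v^\top T=0$ almost everywhere on $\{h>0\}$.

\begin{theorem}[\citealp{CDGZ2014}]\label{thm:main}
Let Assumptions 1 to 7 and the rank condition \eqref{eq:rank} hold. Then $\eta$ is identifiable. If the map $\theta\mapsto\eta$ is one-to-one, then $\theta$ and $CACE$ are identifiable as well.
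\end{theorem}

The proof in Appendix A observes that each product $\rho f_s$ is a linear combination of observed densities, and that the ratio of two such products is $\exp\{(\beta_s-\beta_t)^\top T\}$.

For comparison, the original proof first applies Bayes' rule to obtain the distribution of $(Z,D)$ given $Y$ and $R=1$. It then derives three separate identities, numbered (5) to (7) in \citet{CDGZ2014}, of which the last is
$$
\log\left\{\frac{(1-\xi)\,P(Z=1,D=1\mid Y=y,R=1)}{\xi\,P(Z=0,D=1\mid Y=y,R=1)}-1\right\}
=(\beta_{1c}-\beta_a)^\top T(y)+\log\frac{\omega_c}{\omega_a}.
$$
Finally it invokes the identifiability of generalized linear models. The ``$-1$'' in this identity is our subtraction, performed after a division. Reversing the order removes the use of Bayes' rule, the corrections for $\xi$, the offsets and the regression models, and one identity replaces the three. It also removes the need for a particular reference stratum. Two of the original identities, including the only one that involves $\theta_{1c}$, divide by $\omega_a$. They are undefined when controls have no access to the treatment, whereas our proof applies to that design unchanged.

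\subsection{The One-to-One Condition}\label{subsec:one}

Nothing in this subsection is needed for Theorem \ref{thm:main}. Its proof can be run backwards, which shows that the one-to-one condition is necessary.

\begin{theorem}\label{thm:converse}
Fix $\xi$ and the stratum probabilities. If $\theta$ and $\theta'$ give the same $\eta$, then there are response probabilities $\rho$ and $\rho'$ with values in $(0,1)$ such that $(\theta,\rho)$ and $(\theta',\rho')$ generate the same observed distribution under Assumptions 1 to 7.
\end{theorem}

Consider the model with a minimal representation and an arbitrary positive $\rho$. By the two theorems, a function of $\theta$ is identifiable at every point of this model if and only if it is a function of $\eta$.

For identifiability at a given point, it suffices that no other parameter value share the true $\eta$. This is easy to check in the usual families. \citet{CDGZ2014} handled the exponential and normal cases by solving for the parameters explicitly.

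\begin{corollary}\label{cor:examples}
Let Assumptions 1 to 7 hold, with $P(R=1)>0$. Then $\theta$ and $CACE$ are identifiable
\begin{itemize}
\item[(a)] in the family $Exp(\lambda_s)$, if at least two of the densities $f_s$, $s\in G$, are distinct;
\item[(b)] in the families $N(\mu_s,\sigma^2)$, $Lognormal(\mu_s,\sigma^2)$ and $Gamma(\alpha_s,\lambda)$, with the common $\sigma^2$ or rate $\lambda$ unknown, if at least three of these densities are distinct.
\end{itemize}
\end{corollary}

Appendix B proves Theorem \ref{thm:converse}, and shows that two distinct normal densities do not suffice in (b). It also shows that four do not always suffice when the variances may differ. Appendix C proves Corollary \ref{cor:examples}.

\section{Discussion}\label{sec:discuss}

The proof separates the roles of the assumptions. Assumptions 1 to 6 reduce the trial to at most four biased samples with a common unknown weight $\rho$. This reduction needs no outcome model, and it identifies the ratios $f_s/f_t$ wherever $\rho f_t>0$. The exponential family serves only to turn these ratios into parameter contrasts. The proofs of Theorems \ref{thm:main} and \ref{thm:converse} use no smoothness, and they hold for densities with respect to any $\sigma$-finite measure, so discrete outcomes are included.

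We have dealt with identification only. For estimation, the conditional likelihood of \citet{CDGZ2014} keeps the advantage that no density has to be estimated. Theorem \ref{thm:converse} concerns the least favorable response probabilities, and a particular observed distribution may reveal more than $\eta$, as it does when no outcome is missing.

\section*{Appendices}

\subsection*{Appendix A: Identifiability}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent {\it Proof of Theorem \ref{thm:main}.}
There are no defiers, so the cells $(Z,D)=(0,1)$, $(1,0)$, $(1,1)$ and $(0,0)$ consist of the strata $\{a\}$, $\{n\}$, $\{a,c\}$ and $\{n,c\}$ of the respective arms. By randomization, stratum $u$ has probability $\omega_u$ in each arm. Hence $\omega_a=P(D=1\mid Z=0)$, $\omega_n=P(D=0\mid Z=1)$ and $\omega_c=1-\omega_a-\omega_n$ are identifiable.

Let $g_{zd}$ be the density of the observed measure $B\mapsto P(D=d,R=1,Y\in B\mid Z=z)$. Since $P(R=1\mid Y,Z,U)=\rho(Y)$, each stratum $u$ in the cell $(z,d)$ contributes $\omega_u\rho f_{zu}$ to $g_{zd}$, an empty stratum contributing zero. Therefore, almost everywhere,
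\begin{equation}\label{eq:unmix}
\begin{aligned}
g_{01}&=\omega_a\,\rho f_a, &\qquad g_{11}-g_{01}&=\omega_c\,\rho f_{1c},\\
g_{10}&=\omega_n\,\rho f_n, &\qquad g_{00}-g_{10}&=\omega_c\,\rho f_{0c}.
\end{aligned}
\end{equation}
So $\rho f_s$ is identifiable, up to a null set, for every $s\in G$. Almost every respondent has $\rho(Y)h(Y)>0$, and then \eqref{eq:family} gives
\begin{equation}\label{eq:ratio}
\log\frac{(\rho f_s)(Y)}{(\rho f_t)(Y)}=(\beta_s-\beta_t)^\top T(Y),\qquad s,t\in G.
\end{equation}
Two models with the same observed distribution have the same left side. Their values of $\beta_s-\beta_t$ thus differ by a vector $v$ with $v^\top T(Y)=0$ for almost every respondent, and $v=0$ by \eqref{eq:rank}. Hence $\eta$ is identifiable. If $\theta\mapsto\eta$ is one-to-one, then $\eta$ determines $\theta$, and with it $CACE=\int y\{f_{1c}(y)-f_{0c}(y)\}\,dy$. \qed

\bigskip
\noindent {\it Counterexample without the rank condition.}
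We first record a fact that is also used in Appendix B. Given $\xi\in(0,1)$, stratum probabilities with $\omega_c>0$ and no defiers, densities $f_s$ and a response probability $\rho$, draw $Z$ and $U$ independently. Then, independently of $Z$ and for each $z$, draw $Y(z)$ from $f_{zU}$ and $R(z)$ from the Bernoulli distribution with mean $\rho\{Y(z)\}$. This model satisfies Assumptions 1 to 6. By \eqref{eq:unmix} and the identity
$$
P(D=d,R=0\mid Z=z)=P(D=d\mid Z=z)-\int g_{zd}(y)\,dy,
$$
its observed distribution depends only on $\xi$, the $\omega_u$ and the products $\rho f_s$.

Now let all three strata be present, and let $f_s$ equal $2\theta_s$ on $(0,1/2]$ and $2(1-\theta_s)$ on $(1/2,1)$, where $0<\theta_s<1$ and $\theta_a\ne\theta_n$. This is a minimal exponential family with $T_1(y)=I(y>1/2)$, $c(\theta_s)=2\theta_s$ and $p_1(\theta_s)=\log\{(1-\theta_s)/\theta_s\}$. The map $\theta\mapsto\eta$ is one-to-one. Indeed, $\eta$ gives all ratios $\theta_s/\theta_a$ and $(1-\theta_s)/(1-\theta_a)$, and the two unequal ratios with $s=n$ determine $\theta_a$. Take
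$$
\theta_a=\theta_{1c}=1/4,\qquad \theta_n=\theta_{0c}=1/3,\qquad \rho(y)=I(y\le1/2).
$$
Doubling every $\theta_s$ and halving $\rho$ leaves each $\rho f_s$, and hence the observed distribution, unchanged. Yet $p_1(\theta_n)-p_1(\theta_a)$ changes from $\log(2/3)$ to $\log(1/2)$, and $CACE$ changes from $1/24$ to $1/12$. Both conclusions of Theorem \ref{thm:main} therefore fail under Assumptions 1 to 7 alone.

\subsection*{Appendix B: Necessity of the one-to-one condition}

\noindent {\it Proof of Theorem \ref{thm:converse}.}
Equality of the two values of $\eta$ means that $v=\beta_s'-\beta_s$ does not depend on $s$. So $f_s'=wf_s$ for all $s\in G$, with $w=\exp(v^\top T)$. Put $\rho=w/(1+w)$ and $\rho'=1/(1+w)$. Then $\rho f_s=\rho'f_s'$ for all $s\in G$, and the two models constructed as in Appendix A have the same observed distribution. \qed

\medskip
The device of two opposite logistic response probabilities appears, for a single sample, in Examples 2 and 3 of \citet{Miao2016}.

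\bigskip
\noindent {\it Counterexamples for normal outcomes.}
Let $f_a=f_{1c}$ be $N(1,1)$ and $f_n=f_{0c}$ be $N(-1,1)$, and let the primed densities be $N(2,2)$ and $N(-2,2)$, respectively. In every group $f_s'(y)/f_s(y)=2^{-1/2}\exp(y^2/4-1/2)$. So $\eta$ is the same, and Theorem \ref{thm:converse} applies, while the two values of $CACE$ are $2$ and $4$.

For unequal variances, take distinct numbers $m_s>0$, and let $f_s$ be $N(m_s,2m_s)$ and $f_s'$ be $N(-m_s,2m_s)$. Then $f_s'(y)/f_s(y)=e^{-y}$ in every group, and the two values of $CACE$ have opposite signs. \citet{CDGZ2014} name the heteroskedastic normal family among those satisfying the one-to-one condition; for that to hold, such pairs must be excluded from the parameter space.

\subsection*{Appendix C: Verification of the distributions in Subsection \ref{subsec:one}}

\noindent {\it Proof of Corollary \ref{cor:examples}.}
The lognormal case reduces to the normal case on replacing $Y$ by $\log Y$. In the exponential, normal and Gamma cases, $T(y)^\top$ is $(1,y)$, $(1,y,y^2)$ and $(1,\log y,y)$, respectively. A nontrivial combination of these components has at most two zeros, and $Y$ is continuous, so $P(R=1)>0$ implies \eqref{eq:rank}. Let $\theta'$ be any parameter compatible with the observed distribution. By Theorem \ref{thm:main}, $\beta_s'-\beta_s=(v_0,\ldots,v_K)^\top$ does not depend on $s$. We show that $\theta'=\theta$.

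For exponential outcomes, $\beta_s=(\log\lambda_s,-\lambda_s)^\top$. Thus $\lambda_s'=e^{v_0}\lambda_s$ and $(1-e^{v_0})\lambda_s=v_1$. Two distinct values of $\lambda_s$ force $v_0=0$, so $\lambda_s'=\lambda_s$.

For normal outcomes, put $b_s=\mu_s/\sigma^2$. The first two entries of $\beta_s$ are $-\{\sigma^2b_s^2+\log(2\pi\sigma^2)\}/2$ and $b_s$. So the polynomial $(\sigma')^2(b+v_1)^2-\sigma^2b^2$ in $b$ takes the same value at three distinct points $b_s$, and is constant. Its quadratic and linear coefficients give $\sigma'=\sigma$ and $v_1=0$, so $\mu_s'=\mu_s$.

For Gamma outcomes, take $h(y)=1/y$ on $y>0$, so that $\beta_s=(\alpha_s\log\lambda-\log\Gamma(\alpha_s),\ \alpha_s,\ -\lambda)^\top$. The function
$$
\psi(\alpha)=(\alpha+v_1)\log\lambda'-\alpha\log\lambda+\log\Gamma(\alpha)-\log\Gamma(\alpha+v_1),\qquad \alpha>\max(0,-v_1),
$$
equals $v_0$ at three distinct points $\alpha_s$. By Rolle's theorem, $\psi''$ has a zero. Since $(\log\Gamma)''(\alpha)=\sum_{j\ge0}(\alpha+j)^{-2}$ is strictly decreasing, this forces $v_1=0$, that is, $\alpha_s'=\alpha_s$. Then $\psi(\alpha)=\alpha\log(\lambda'/\lambda)$ takes the same value at distinct points, so $\lambda'=\lambda$. \qed

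\end{document}
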